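# Sharp bounds for the approximation of a linear operator from finitely many of its values

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be a bounded linear operator between real Hilbert spaces. Weinberger characterized the element of a given finite-dimensional subspace which best approximates $Su$ in the worst case, when $\|u\|\le1$ and finitely many linear data of $u$ are known. His characterization involves the whole operator $S$.

We determine how nearly this optimum can be reached with $k$ applications of $S$ and $k-1$ of its adjoint, in exact arithmetic, when the norm $\kappa$ of $S$ on the null space of the data is known. One algorithm comes within the factor $\sec\frac{\pi}{4k+2}$ of the optimal error for all admissible data. No algorithm, even a randomized one, guarantees a smaller factor on all problems. The examples which show this use subspaces whose dimension grows with $k$.

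The same constants give sharp finite forms of Weinberger's linearity criterion and of the theorem on norm-preserving completions. If only an upper bound for $\kappa$ is known, no deterministic algorithm can guarantee factors arbitrarily close to one in infinite-dimensional spaces.

## 1. Introduction

Let $S$ be a bounded linear operator from a real Hilbert space $B$ to a real Hilbert space $\Sigma$. Let $N$ be a bounded linear map of $B$ onto the Euclidean space $E_n$, and $M$ a linear injection of $E_m$ into $\Sigma$. If $u$ is known only through the conditions $Nu=v$ and $\|u\|\le1$, the error of the approximation $Ma$ to $Su$ is measured by

$$d(a;v)=\sup\{\|Su-Ma\| : Nu=v,\ \|u\|\le 1\}.$$

Weinberger [18] showed that the minimum $\hat d(v)$ of $d(a;v)$ is attained at a unique point $\hat a(v)$, which is usually not linear in $v$. He obtained it from a system of operator equations with a scalar parameter. The problem is known in system identification as that of the conditional Chebyshev center, and was solved there for ellipsoids by Garulli, Vicino, and Zappa [8].

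Let $\Pi$ be the orthogonal projection onto the null space of $N$, and $P$ that onto the orthogonal complement of the range of $M$. Put

$$\kappa=\|S\Pi\|,\qquad \kappa^*=\|PS\|,\qquad \mu=\max(\kappa,\kappa^*).$$

A coarser measure of a scheme $a(\cdot)$ is $D[a]=\sup_v d(a(v);v)$. By results of Weinberger [17] and of Micchelli and Rivlin [13],

$$\min_{a(\cdot)}D[a]=\sup_v\hat d(v)=\mu, \tag{1.1}$$

and the minimum is attained by a linear scheme. The last fact is a form of the completion theorem of Parrott [16] and of Davis, Kahan, and Weinberger [3].

These optimal approximations are described by finitely many numbers, but their construction requires inverting an operator built from $S$ and $S^*$. When $S$ is the solution operator of a differential equation, each application of $S$ or $S^*$ means solving that equation or its adjoint. We ask how small the ratio $d(a;v)/\hat d(v)$ can be made with a prescribed number of applications.

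The answer is given by the constants

$$C_k=\sec\frac{\pi}{4k+2}=1+\frac{\pi^2}{32k^2}+O(k^{-3}).$$

Suppose that $\kappa$ is known, and that $S$ may be applied $j\ge1$ times and $S^*$ may be applied $j^*$ times. We shall prove that the least ratio which can be guaranteed on all problems is exactly $C_k$, with $k=\min(j,j^*+1)$.

The first constant $C_1=2/\sqrt3$ is the sharp bound of Garulli, Kacewicz, Vicino, and Zappa [7] for the projection of the unrestricted center onto the range of $M$. The next are approximately $1.0515$, $1.0257$, and $1.0154$. As far as we know, the bounds for $k\ge2$ and the lower bounds for arbitrary algorithms are new.

The number $\hat d(v)^2$ is the value of a trust-region problem. Lanczos methods for such problems were developed by Gould, Lucidi, Roma, and Toint [11]. Carmon and Duchi [1] proved convergence rates for them, of order $k^{-2}$ in the convex case, with deterministic lower bounds which match up to numerical factors. Those estimates concern the trust-region objective. Here we must control the worst-case error of the computed center, and we obtain the exact constant. Sharp complexity results for linear equations and for convex minimization may be found in [14], [4], and [5].

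Our lower bounds use the resisting oracle of Nemirovsky and Yudin [15]. For randomized algorithms we use a simple case of the rotation argument of Chewi, de Dios Pont, Li, Lu, and Narayanan [2].

Section 2 contains the basic inequalities. The main theorem is stated in Section 3, where the algorithm is constructed, and the lower bounds are proved in Section 4. Section 5 treats linear approximations. The examples of Section 6 show what happens when $m$ is fixed and when $\kappa$ is known only approximately.

## 2. Formulation of the problem

An *algorithm of type* $(j,j^*)$ is given $N$, $M$, $v$, and the numbers $\kappa$ and $\kappa^*$. It may ask for the values of $S$ at $j$ vectors and of $S^*$ at $j^*$ vectors, or fewer. We call these vectors *queries*. They may come in any order, and each may depend in any way on the earlier answers. The algorithm then produces a vector $a\in E_m$. All other operations are exact and are not counted. A randomized algorithm may also use an independent random variable, and is assumed to be measurable.

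Let $X$ be the null space of $N$, let $Z$ be the range of $M$, and let $Y=Z^\perp$. The shortest solution of $Nu=v$ is

$$q=q(v)=N^*(NN^*)^{-1}v.$$

We call $v$ admissible if $\|q\|\le1$, and put $\rho=(1-\|q\|^2)^{1/2}$. The elements compatible with the data are $q+z$ with $z\in X$ and $\|z\|\le\rho$. Define

$$A=PS|_X:X\to Y,\qquad y=PSq .$$

One application of $S$ evaluates $A$, and one of $S^*$ evaluates $A^*=\Pi S^*|_Y$.

With each $x\in X$ we associate the approximation $a[x]$ given by

$$Ma[x]=(I-P)S(q+x). \tag{2.1}$$

If $\rho=0$ or $X=\{0\}$, then $a[0]$ is optimal. We exclude these cases whenever we compare $d$ with $\hat d$.

For real $\lambda$ let $H_\lambda=\lambda I-A^*A$, and for $x,z\in X$ let

$$\begin{aligned}
J_\lambda(z,x)&=\|y+Az\|^2+(z-x,H_\lambda(z-x))\\
&=\|y\|^2+\lambda\|z\|^2+(x,H_\lambda x)+2(z,A^*y-H_\lambda x).
\end{aligned} \tag{2.2}$$

This function is nondecreasing in $\lambda$. The error $S(q+z)-Ma[x]$ is the orthogonal sum of $y+Az$ and $(I-P)S(z-x)$. The squared norm of the latter is $\|S(z-x)\|^2-\|A(z-x)\|^2$. Hence

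$$\|S(q+z)-Ma[x]\|^2\le J_\lambda(z,x)\qquad\text{for }\lambda\ge\kappa^2. \tag{2.3}$$

We write $H=H_{\kappa^2}$, which is positive semidefinite, and define

$$\begin{aligned}
F(z)&=\|y+Az\|^2+\kappa^2(\rho^2-\|z\|^2),\qquad L=\sup_{\|z\|\le\rho}F(z),\\
U(x)&=\|y\|^2+\kappa^2\rho^2+(x,Hx)+2\rho\|A^*y-Hx\| .
\end{aligned} \tag{2.4}$$

The function $F$ is concave. Shifts of this kind are familiar in trust-region problems [12]. The number $U(x)$ is the maximum on the ball of the tangent plane to $F$ at $x$, which is the dual bound of Frank and Wolfe [6]. We see from (2.2) that

$$U(x)=\max_{\|z\|\le\rho}J_{\kappa^2}(z,x). \tag{2.5}$$

**LEMMA 2.1.** For every $x\in X$,

$$L\le \hat d(v)^2\le d(a[x];v)^2\le U(x).$$

Proof. The last inequality follows from (2.3) and (2.5). For the first we use the two-point argument of [18, Section 3].

Let $\|z\|<\rho$ and let $\xi$ be a unit vector in $X$. The equation $\|z+t\xi\|=\rho$ has roots $t_-<0<t_+$ with $-t_-t_+=\rho^2-\|z\|^2$. Average $\|S(q+z+t_\pm\xi)-Ma\|^2$ with the weights which give $t$ the mean zero. The mean of $t^2$ is then $-t_-t_+$, so that for every $a$

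$$d(a;v)^2\ge\|S(q+z)-Ma\|^2+(\rho^2-\|z\|^2)\|S\xi\|^2 .$$

The first term on the right is at least $\|y+Az\|^2$. Taking the supremum over $\xi$ and $z$ proves the lemma.

The next two lemmas make no reference to $S$. They hold for any bounded operator $A$ between real Hilbert spaces, any $y$, and any numbers $\kappa\ge\|A\|$ and $\rho>0$.

Fix $k\ge1$ and let $\gamma_i=\cos\frac{(2i-1)\pi}{4k+2}$, so that $\gamma_1=1/C_k$. For $\lambda>0$ put $\Lambda=C_k^2\lambda$ and

$$h(t)=\prod_{i=2}^k\frac{t/\Lambda-\gamma_i^2}{1-\gamma_i^2},\qquad
\varphi_\lambda(t)=\frac{1-h(t)}{\Lambda-t}. \tag{2.6}$$

Since $h(\Lambda)=1$, the function $\varphi_\lambda$ is a polynomial of degree $k-2$, which is zero when $k=1$.

**LEMMA 2.2.** Let $\lambda>\|A\|^2$ and $x=A^*\varphi_\lambda(AA^*)y$. Then for every $z$

$$J_\lambda(z,x)\le C_k^2\lambda\left\{\|z\|^2+(y,(\lambda I-AA^*)^{-1}y)\right\}. \tag{2.7}$$

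Proof. After dividing $A$ and $y$ by $\Lambda^{1/2}$ and $\lambda$ by $\Lambda$, we may suppose that $\Lambda=1$ and $\lambda=\gamma_1^2$. Put $\delta=1-\lambda$. We apply the inequality $2(z,r)\le\delta\|z\|^2+\delta^{-1}\|r\|^2$ to the last term of (2.2) and find that

$$J_\lambda(z,x)\le\|z\|^2+(y,R(AA^*)y).$$

Here, with the abbreviations $b=\lambda-t$ and $\varphi=\varphi_\lambda(t)$,

$$R(t)=1+t\left\{b\varphi^2+\delta^{-1}(1-b\varphi)^2\right\}.$$

Since $b+\delta=1-t$ and $h=1-(b+\delta)\varphi$, the expression in braces equals $(1+bh^2/\delta)/(b+\delta)$. Therefore

$$R(t)=\frac{1+tbh^2/\delta}{b+\delta}.$$

The Chebyshev polynomial $T=T_{2k+1}$ has the zeros $0,\pm\gamma_1,\dots,\pm\gamma_k$, and $T(1)=1$. Hence $\delta T(s)=s(s^2-\lambda)h(s^2)$, and so $tb^2h^2=\delta^2T(\sqrt t)^2$. It follows that for $0\le t<\lambda$

$$R(t)=\frac{b+\delta\,T(\sqrt t)^2}{b(b+\delta)}\le\frac1{\lambda-t}.$$

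The spectral theorem now gives (2.7).

Let $K$ be the span of the vectors $(A^*A)^iA^*y$ with $0\le i\le k-2$. When $k=1$ we have $K=\{0\}$.

**LEMMA 2.3.** The function $U$ attains its minimum on $K$, and this minimum is at most $C_k^2L$.

Proof. On the finite-dimensional space $K$, the function $U$ is unchanged by adding a null vector of $H$, and it is coercive modulo such vectors. Thus the minimum is attained.

For $\lambda>\kappa^2$ the element $x$ of Lemma 2.2 lies in $K$. By (2.5) and (2.7) it satisfies $U(x)\le C_k^2g(\lambda)$, where

$$\begin{aligned}
g(\lambda)&=\lambda\rho^2+\lambda(y,(\lambda I-AA^*)^{-1}y)\\
&=\sup_{z}\left\{F(z)+(\lambda-\kappa^2)(\rho^2-\|z\|^2)\right\}.
\end{aligned}$$

The second form follows by completing the square.

Since $F$ is concave and $\rho>0$, the Lagrange multiplier theorem gives a $\lambda_0\ge\kappa^2$ for which the last supremum equals $L$. Then $g(\lambda_0+\epsilon)\le L+\epsilon\rho^2$ for every $\epsilon>0$, and the lemma follows.

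## 3. The main theorem

**THEOREM 3.1.** Let $j\ge1$, $j^*\ge0$, and $k=\min(j,j^*+1)$.

(a) There is a deterministic algorithm of type $(k,k-1)$, which uses $\kappa$ but not $\kappa^*$, whose output satisfies

$$d(a;v)\le C_k\,\hat d(v) \tag{3.1}$$

for all $S$, $N$, $M$ and all admissible $v$.

(b) There are finite-dimensional spaces $B$ and $\Sigma$, maps $N$ and $M$ with $n=1$ and $m=j^*+1$, and an admissible $v$ with the following property. For every deterministic algorithm of type $(j,j^*)$ there is an $S$ such that

$$\hat d(v)\le\kappa=\kappa^*=1/C_k,\qquad d(a;v)\ge1 . \tag{3.2}$$

(c) For every $\epsilon>0$, statement (b) holds for randomized algorithms with two changes. The dimensions, including $m$, depend on $\epsilon$, and the last inequality becomes $\mathbf E\,d(a;v)\ge1-\epsilon$.

Parts (b) and (c) are proved in Section 4.

With $k$ applications each of $S$ and $S^*$, the function $U$ is known on $K$. Minimizing it then gives (3.1), together with the computable bounds $C_k^{-2}U(x)\le\hat d(v)^2\le U(x)$. To prove (a) we must do without the last application of $S^*$. This leaves one coefficient of $U$ unknown, and the following lemma shows that one choice of $x$ serves for all of its possible values.

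Let $k\ge2$, let $e_1,\dots,e_k$ be the coordinate vectors of $E_k$, and let $E'$ be the subspace $x_k=0$. Given positive numbers $\alpha_1,\dots,\alpha_{k-1}$ and $\beta_1,\dots,\beta_k$, define for $\alpha\ge0$

$$A_\alpha e_i=\alpha_ie_i+\beta_{i+1}e_{i+1}\quad(i<k),\qquad A_\alpha e_k=\alpha e_k .$$

Let $F_\alpha$, $L_\alpha$, $U_\alpha$ be the quantities (2.4) formed with $A_\alpha$ and $y=\beta_1e_1$. We suppose that $\|A_0\|\le\kappa$. The set of $\alpha\ge0$ with $\|A_\alpha\|\le\kappa$ is then an interval $[0,\bar\alpha]$.

**LEMMA 3.2.** There is an $x\in E'$ such that

$$U_\alpha(x)\le C_k^2L_\alpha \tag{3.3}$$

for all $\alpha\in[0,\bar\alpha]$.

Proof. The matrix $A_\alpha^*A_\alpha$ is tridiagonal and $A_\alpha^*y=\alpha_1\beta_1e_1$, so the corresponding space $K$ lies in $E'$. By Lemma 2.3, (3.3) can be satisfied in $E'$ for each $\alpha$ separately. We may therefore suppose that $\bar\alpha>0$.

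The tridiagonal matrix $A_\alpha A_\alpha^*=A_0A_0^*+\alpha^2e_ke_k^*$ has positive entries next to the diagonal, so its eigenvectors have nonzero last components. Hence $\|A_\alpha\|$ is strictly increasing, and $\kappa^2I-A_\alpha^*A_\alpha$ is positive definite for $\alpha<\bar\alpha$. Its quadratic form on $E'$ does not depend on $\alpha$. Consequently $U_\alpha$ has a unique minimizer $x(\alpha)$ on $E'$ for every $\alpha\in[0,\bar\alpha]$. This minimizer is continuous in $\alpha$, and it satisfies (3.3) at that $\alpha$.

Fix $\sigma\in(0,\bar\alpha)$. We shall show that $x=x(\sigma)$ satisfies (3.3) either on all of $[0,\sigma]$ or on all of $[\sigma,\bar\alpha]$. Write

$$H=\kappa^2I-A_\sigma^*A_\sigma,\qquad r=A_\sigma^*y-Hx .$$

If $r$ were zero, rows $k,k-1,\dots,2$ of this equation would successively give $x_{k-1}=\dots=x_1=0$, contrary to the first row. Thus we can define $z=\rho r/\|r\|$. Let $\hat z$ maximize $F_\sigma$ on the ball of radius $\rho$. We claim that

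$$\hat z_k^2\le z_k^2 . \tag{3.4}$$

The gradient of $U_\sigma$ at $x$ is $2H(x-z)$, and it is orthogonal to $E'$. Since $x_k=0$, this means that

$$H(z-x)=\omega z_ke_k,\qquad \omega=(e_k,H^{-1}e_k)^{-1}>0 .$$

By Schwarz's inequality $\omega\zeta_k^2\le(\zeta,H\zeta)$, so the function $F_\sigma(\zeta)+\omega\zeta_k^2$ is concave. Its gradient at $z$ is $2r$, a positive multiple of $z$. Hence $z$ maximizes it on the ball, and

$$F_\sigma(z)+\omega z_k^2\ge F_\sigma(\hat z)+\omega\hat z_k^2\ge F_\sigma(z)+\omega\hat z_k^2 .$$

This proves (3.4).

Now let $\alpha=\theta\sigma\in[0,\bar\alpha]$ and $\Theta=\operatorname{diag}(1,\dots,1,\theta)$, so that $A_\alpha=A_\sigma\Theta$. Put

$$f=z_k^2/\rho^2,\qquad \hat f=\hat z_k^2/\rho^2,\qquad \chi(f,\theta)=[1+f(\theta^2-1)]^{1/2}-1 .$$

Because $\Theta x=x$, replacing $\sigma$ by $\alpha$ replaces $r$ by $\Theta r$. Therefore

$$U_\alpha(x)=U_\sigma(x)+2\rho\|r\|\,\chi(f,\theta). \tag{3.5}$$

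To estimate $L_\alpha$, consider the convex function $\Phi(\zeta,t)=\|y+A_\sigma\zeta\|^2+\kappa^2t^2$. We have

$$L_\alpha=\max\{\Phi(\Theta\zeta,t):\|\zeta\|^2+t^2\le\rho^2\}.$$

For $\theta=1$ the maximum is attained at the boundary point $w=(\hat z,(\rho^2-\|\hat z\|^2)^{1/2})$. Thus $\nabla\Phi(w)=l\rho^{-2}w$ for some $l\ge0$. We bound $\Phi$ below by its tangent plane at $w$ and maximize, to obtain

$$L_\alpha\ge L_\sigma+l\,\chi(\hat f,\theta). \tag{3.6}$$

By (3.4), $\hat f=\tau f$ for some $\tau\in[0,1]$. Since $\chi$ is concave in its first variable and $\chi(0,\theta)=0$, we have $\chi(\hat f,\theta)\ge\tau\chi(f,\theta)$. Together with (3.5), (3.6), and $U_\sigma(x)\le C_k^2L_\sigma$, this gives

$$U_\alpha(x)-C_k^2L_\alpha\le\left(2\rho\|r\|-C_k^2l\tau\right)\chi(f,\theta).$$

The coefficient on the right does not depend on $\theta$, while $\chi(f,\theta)$ is nonpositive for $\theta\le1$ and nonnegative for $\theta\ge1$. The asserted alternative follows.

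Let $I_-$ be the set of $\sigma\in[0,\bar\alpha]$ such that $x(\sigma)$ satisfies (3.3) on $[0,\sigma]$. Let $I_+$ be the set such that it satisfies (3.3) on $[\sigma,\bar\alpha]$. Both sets are closed by continuity. We have $0\in I_-$ and $\bar\alpha\in I_+$, and the two sets cover the interval. Hence they have a common point $\sigma$, and $x(\sigma)$ has the required property.

Proof of Theorem 3.1(a). If $k=1$, we compute $Sq$ and take $a[0]$. Then (3.1) follows from Lemmas 2.1 and 2.3.

If $k\ge2$, we use the bidiagonalization of Golub and Kahan [9]:

$$\beta_1\eta_1=y,\qquad \alpha_i\xi_i=A^*\eta_i-\beta_i\xi_{i-1},\qquad \beta_{i+1}\eta_{i+1}=A\xi_i-\alpha_i\eta_i .$$

Here $\xi_0=0$, and the nonnegative coefficients are chosen to make the new vectors unit vectors. Until a coefficient vanishes, the $\xi_i$ are orthonormal in $X$ and the $\eta_i$ are orthonormal in $Y$. We stop after finding $\beta_k$. We have then applied $S$ to $q,\xi_1,\dots,\xi_{k-1}$ and $S^*$ to $\eta_1,\dots,\eta_{k-1}$.

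Suppose that one of the computed coefficients vanishes. Then the span of the $\xi_i$ found so far contains $A^*y$ and is invariant under $A^*A$, and both $S$ and $A^*A$ are known on it. We minimize $U$ on this span, which contains $K$, and apply Lemmas 2.1 and 2.3.

Otherwise choose $x\in E'$ as in Lemma 3.2. It can be found by minimizing the convex function $\max_\alpha\{U_\alpha(x)-C_k^2L_\alpha\}$, which involves only known numbers. We put $\tilde x=\sum_{i<k}x_i\xi_i$ and produce $a[\tilde x]$. By (2.1) this requires no further query.

Let $\alpha_k$ and $\xi_k$ be the next terms of the recurrence, which we have not computed, with $\xi_k=0$ if $\alpha_k=0$. The matrix $A_{\alpha_k}^*$ represents the restriction of $A^*$ to the span of $\eta_1,\dots,\eta_k$. Hence $\alpha_k\le\bar\alpha$, and the recurrence gives $U(\tilde x)=U_{\alpha_k}(x)$.

For $z\in E_k$ put $\tilde z=\sum z_i\xi_i$. Then $\|\tilde z\|\le\|z\|$, and $\beta_1e_1+A_{\alpha_k}z$ is the coordinate vector of the projection of $y+A\tilde z$ onto the span of the $\eta_i$. Thus $F_{\alpha_k}(z)\le F(\tilde z)$, and $L_{\alpha_k}\le L$. We conclude from Lemma 2.1 that

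$$d(a[\tilde x];v)^2\le U_{\alpha_k}(x)\le C_k^2L_{\alpha_k}\le C_k^2\hat d(v)^2 .$$

This proves part (a).

## 4. The lower bounds

Parts (b) and (c) of the theorem rest on one operator.

**EXAMPLE 4.1.** Let $p=2k+1$. Take orthonormal vectors $e_0,e_2,\dots,e_{p-1}$ in $B$, with $e_0\perp X$ and the others in $X$. Take orthonormal vectors $e_1,e_3,\dots,e_p$ in $\Sigma$, with $e_p\in Z$ and the others in $Y$. Put

$$\omega_1=\omega_p=2^{-1/2},\qquad \omega_2=\dots=\omega_{p-1}=\tfrac12 .$$

Define

$$Se_0=\omega_1e_1,\qquad Se_i=\omega_ie_{i-1}+\omega_{i+1}e_{i+1}\quad(i=2,4,\dots,p-1),$$

and let $S$ vanish on the orthogonal complement of these vectors.

On the span of all the $e_i$, the operator $\begin{pmatrix}0&S^*\\S&0\end{pmatrix}$ has the symmetric tridiagonal matrix $W$ with zero diagonal and adjacent entries $\omega_1,\dots,\omega_p$. Deleting the last row and column of $W$ gives a matrix of norm $\kappa^*$. With $\theta=\pi/(2p)$, this nonnegative matrix has the positive eigenvector

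$$(2^{-1/2},\ \cos\theta,\ \cos2\theta,\ \dots,\ \cos(p-1)\theta)$$

with eigenvalue $\cos\theta$, because $\cos p\theta=0$. Hence $\kappa^*=\cos\theta$. Deleting the first row and column gives a matrix of norm $\kappa$, and it is the same matrix in reverse order. Therefore, by (1.1),

$$\hat d(v)\le\kappa=\kappa^*=1/C_k \tag{4.1}$$

for every admissible $v$.

On the other hand, the two vectors

$$\begin{aligned}
u_*&=(2/p)^{1/2}\,(2^{-1/2}e_0+e_2+\dots+e_{p-1}),\\
Su_*&=(2/p)^{1/2}\,(e_1+\dots+e_{p-2}+2^{-1/2}e_p)
\end{aligned}$$

both have norm one. We fix $v=Nu_*=p^{-1/2}Ne_0$. Since $(Su_*,Ma)=p^{-1/2}(e_p,Ma)$, we find that

$$d(a;v)\ge\|Su_*-Ma\|\ge1\qquad\text{whenever }(Ma,e_p)\le0 . \tag{4.2}$$

Proof of Theorem 3.1(b). Take $n=1$ and

$$\dim X=j+k,\qquad \dim Y=j^*+k,\qquad \dim Z=j^*+1 .$$

Fix $e_0$, and hence $v$. We choose the other vectors of Example 4.1 while the algorithm runs. Each is taken in its prescribed space, orthogonal to the vectors already chosen and to all queries made so far. The dimensions permit this.

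Suppose that $e_0,\dots,e_t$ have been chosen, where initially $t=0$. The next query will be orthogonal to all the later $e_i$. Its answer is therefore determined by $e_0,\dots,e_t$, except in two cases:

- $t$ is even and the query is to $S$;
- $t$ is odd and the query is to $S^*$.

In these cases we choose $e_{t+1}$, give the answer, and increase $t$ by one.

To reach $t=p$ would require $k+1$ queries to $S$ and $k$ queries to $S^*$, which is impossible by the definition of $k$. Thus $e_p$ has not been chosen when the algorithm produces $a$. We now choose the remaining vectors by the same rule, and give $e_p$ a sign for which $(Ma,e_p)\le0$. All the answers are correct for the resulting $S$, and (3.2) follows from (4.1) and (4.2).

Proof of Theorem 3.1(c). Random queries can discover an operator of low rank, so we conceal the example among many copies of itself. Regard $e_0,\dots,e_p$ as the coordinate vectors of $E_{p+1}$, and fix a unit vector $f$ in a Euclidean space $E_\nu$ of large dimension. In $E_{p+1}\otimes E_\nu$ let

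$$X=\bigoplus_{i=2,4,\dots,p-1}e_i\otimes E_\nu,\qquad
Y=\bigoplus_{i=1,3,\dots,p-2}e_i\otimes E_\nu,\qquad Z=e_p\otimes E_\nu .$$

Let $B$ be spanned by $e_0\otimes f$ and $X$, and let $\Sigma=Y\oplus Z$. Take $Nu=(u,e_0\otimes f)$ and $v=p^{-1/2}$, and let $M$ have the range $Z$.

Let $S_0$ be the restriction of $W\otimes I$ to $B$. Let $O$ fix $e_0\otimes f$ and act on $X$, $Y$, and $Z$ by independent uniformly distributed orthogonal transformations. The operator $S=O^{-1}S_0O$ satisfies (4.1) for every $O$.

Fix the random variable of the algorithm. We generate $O$ only as it is needed. At each stage $O^{-1}$ has been specified on subspaces $X'\subset X$, $Y'\subset Y$, $Z'\subset Z$. Given what has been specified, its remaining parts are independent uniformly distributed isometries between the orthogonal complements.

To answer a query we first apply $O$ to it. In each of the three spaces this requires the image of at most one new unit vector. We obtain these images, with the correct distribution, by taking a fresh standard Gaussian vector of $E_{p+1}\otimes E_\nu$, projecting it onto $X\ominus X'$, $Y\ominus Y'$, or $Z\ominus Z'$, and normalizing. The new images are adjoined to $X'$, $Y'$, $Z'$.

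We next apply $S_0$ or $S_0^*$. We adjoin the components of the result to $X'$, $Y'$, $Z'$, and generate their images under $O^{-1}$ from independent random variables. This gives the answer. At the end we generate $OMa$ as we did the image of a query.

The $j+j^*+1$ Gaussian vectors used to evaluate $O$ may be drawn in advance. Write each of them as $\sum_i e_i\otimes g_i$, and let $\Gamma\subset E_\nu$ be the span of all the $g_i$. Its distribution is invariant under rotations, and its dimension is at most $s=(p+1)(j+j^*+1)$. Hence the projection $f_\Gamma$ of $f$ onto $\Gamma$ satisfies

$$\mathbf E\|f_\Gamma\|^2\le s/\nu .$$

Let the counter $t$ advance as in the proof of (b), and put

$$V_t=E_{p+1}\otimes\Gamma+\operatorname{span}\{e_0\otimes f,\dots,e_t\otimes f\}.$$

This space contains the Gaussian vectors and is invariant under the projections onto $X$, $Y$, and $Z$. The operator $S_0$ maps $V_t\cap B$ into $V_{t+1}$, and into $V_t$ if $t$ is odd. The operator $S_0^*$ maps $V_t\cap\Sigma$ into $V_{t+1}$, and into $V_t$ if $t$ is even. By induction, $X'$, $Y'$, and $Z'$ always lie in $V_t$.

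Since $t<p$ at the end, $OMa$ lies in $e_p\otimes\Gamma$. The element $O^{-1}(u_*\otimes f)$ is compatible with the data, so that

$$d(a;v)\ge\|Wu_*\otimes f-OMa\|\ge\|f-f_\Gamma\|\ge1-\|f_\Gamma\|^2 .$$

The mean of $d(a;v)$ over $O$ and over the random variable of the algorithm is therefore at least $1-s/\nu$. We take $\nu>s/\epsilon$. Then some fixed $O$ gives $\mathbf E\,d(a;v)\ge1-\epsilon$, and Theorem 3.1 is proved.

## 5. Error bounds for linear approximations

For the coarser error $D$, the constant $C_k$ is attained by an explicit linear scheme.

**THEOREM 5.1.** Suppose that $\mu>0$, and let

$$a_k(v)=a\big[A^*\varphi_{\mu^2}(AA^*)PSq(v)\big],$$

with $\varphi$ defined by (2.6). This linear scheme is evaluated by an algorithm of type $(k,k-1)$, and

$$D[a_k]\le C_k\mu .$$

No algorithm of type $(j,j^*)$ with $\min(j,j^*+1)=k$ guarantees a smaller multiple of $\mu$ on all problems.

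Proof. Let $\lambda>\mu^2$. For $\psi\in Y$ we have $(y,\psi)=(q,(I-\Pi)S^*\psi)$, and therefore

$$(y,\psi)^2\le\|q\|^2\left(\|S^*\psi\|^2-\|A^*\psi\|^2\right)\le\|q\|^2(\psi,(\lambda I-AA^*)\psi).$$

The choice $\psi=(\lambda I-AA^*)^{-1}y$ shows that $(y,(\lambda I-AA^*)^{-1}y)\le\|q\|^2$. By (2.3) and Lemma 2.2,

$$\|S(q+z)-Ma[A^*\varphi_\lambda(AA^*)y]\|^2\le C_k^2\lambda\,\|q+z\|^2$$

for all $z\in X$. We let $\lambda$ decrease to $\mu^2$ to obtain the bound. The last statement follows from Theorem 3.1(b) and (c).

Letting $k\to\infty$ recovers the inequality $\hat d(v)\le\mu$, which is the only part of (1.1) used in Section 4.

The proof of the bound does not require $X^\perp$ or $Z$ to be finite-dimensional. It gives the following polynomial form of the completion theorem of [3] and [16].

**COROLLARY 5.2.** If the first row and the first column of the operator matrix

$$\begin{pmatrix}A&A_{12}\\A_{21}&A_{22}\end{pmatrix}$$

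are contractions, then the choice $A_{22}=-A_{21}A^*\varphi_1(AA^*)A_{12}$, which has degree at most $2k-1$, makes its norm at most $C_k$. No smaller bound holds for all such matrices if $A_{22}$ must be a linear combination of products of at most $2k$ of the given blocks and their adjoints.

Proof. Write $S$ as a matrix from $X\oplus X^\perp$ to $Y\oplus Z$ with the three given blocks. The stated completion is the map

$$(z,q)\mapsto S(q+z)-(I-P)S(q+x),\qquad x=A^*\varphi_1(AA^*)y.$$

The preceding proof, with $\lambda$ decreasing to 1, bounds its norm by $C_k$.

For the converse, take the three blocks from $C_k$ times the operator of Example 4.1. Each factor moves the index of $e_i$ by one. Thus every product of at most $2k$ factors which maps $X^\perp$ to $Z$ vanishes. The completion by zero has norm at least $C_k\|Su_*\|=C_k$.

We turn to the simplest linear approximation,

$$a[0]=(M^*M)^{-1}M^*Sq(v).$$

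According to [18, Theorem 4.1] and the remarks which follow it, this approximation is optimal for all $v$ when

$$N(S^*PS)^\ell\,\Pi S^*M=0 \tag{5.1}$$

for every $\ell\ge1$. We can now say exactly what an initial segment of these equations guarantees.

**THEOREM 5.3.** If (5.1) holds for $1\le\ell\le k-1$, then

$$d(a[0];v)\le C_k\,\hat d(v)$$

for all admissible $v$. For every $k$, equality occurs with $\hat d(v)>0$ in an example with $m=n=1$.

Proof. Put $V=S^*PS$, and let $\zeta$ lie in the range of $\Pi S^*M$. The hypothesis says that $V^\ell\zeta\in X$ for $\ell\le k-1$. Hence $V^\ell\zeta=(A^*A)^\ell\zeta$ for these $\ell$. Since $A^*y=\Pi Vq$, we have for $i\le k-2$

$$((A^*A)^iA^*y,\zeta)=(Vq,V^i\zeta)=(q,V^{i+1}\zeta)=0 .$$

Thus $M^*Sx=0$, and so $a[x]=a[0]$, for every $x\in K$. The bound follows from Lemmas 2.1 and 2.3.

In Example 4.1 with $m=n=1$, the range of $\Pi S^*M$ is spanned by $e_{2k}$. Each application of $V$ lowers the index by at most two, so (5.1) holds for $\ell\le k-1$. Moreover $a[0]=0$. Equality now follows from (4.1) and (4.2).

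## 6. Examples

The lower bound of Theorem 3.1 allows $m$ to grow, and the upper bound assumes that $\kappa$ is known. We give an example concerning each of these points. In both, $B$ and $\Sigma$ are infinite-dimensional and the algorithms are deterministic.

**EXAMPLE 6.1.** Fix any $N$ and $M$ with $m,n\ge1$. Allow the algorithm $k$ rounds, in each of which it may apply $S$ and $S^*$ simultaneously to any finite set of vectors. We show that (3.2) still holds for some $S$ and $v$.

Fix $e_0$, $e_p$, and $v$ as in Example 4.1. After receiving the queries of round $i$, choose $e_i$ and $e_{p-i}$ orthogonal to all queries so far and to the vectors already chosen. The queries of round $i$ are then orthogonal to $e_i,\dots,e_{p-i}$, so their answers are determined.

All queries are orthogonal to $e_k$ and $e_{k+1}$, and no answer involves the middle coefficient $\omega_{k+1}$. Replacing $e_{k+1},\dots,e_p$ by their negatives changes only the sign of the term of $S$ which contains this coefficient. It therefore leaves the output unchanged. For one of the two operators $(Ma,e_p)\le0$, and (4.2) applies.

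In particular, for every fixed $N$ and $M$, a total of $k$ applications cannot guarantee a factor below $C_k$. By Theorem 3.1(a), a total of $2k-1$ guarantees $C_k$. We have not determined the exact constant for a fixed $m$ and a given total number of applications.

**EXAMPLE 6.2.** In [18, Section 5] it is proposed that an upper bound $\kappa'$ be used when $\kappa$ is not known. Suppose that, in place of $\kappa$ and $\kappa^*$, the algorithm is given a number $\kappa'$ with

$$\kappa^2\le\kappa'^2\le(1+\epsilon)\kappa^2,\qquad 0<\epsilon\le\tfrac12 . \tag{6.1}$$

Replacing $\kappa$ by $\kappa'$ in (2.4) preserves the upper bound of Lemma 2.1 and multiplies $L$ by at most $1+\epsilon$. The algorithm of Section 3 therefore gives

$$d(a;v)^2\le(1+\epsilon)\,C_k^2\,\hat d(v)^2 .$$

We show that a loss of order $\epsilon$ is unavoidable, even when $m=n=1$. For every deterministic algorithm which stops after finitely many queries, there is a problem satisfying (6.1) with

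$$d(a;v)^2\ge(1+\epsilon/32)\,\hat d(v)^2>0. \tag{6.2}$$

Let $s=\epsilon^{1/2}$, $c=(1-\epsilon)^{1/2}$, and $\kappa'^2=1+\epsilon$. With $e_0,\dots,e_3$ placed as in Example 4.1, define

$$Se_0=(s^2/c)\,e_1,\qquad Se_2=ce_1+se_3,$$

and let $S$ vanish on the orthogonal complement. Then $\kappa=1$. Choose $v$ so that $q=\rho e_0$ with $\rho=2^{-1/2}$, and let $Ma=\rho\zeta e_3$ be the output of the algorithm.

Choose unit vectors $e'\in X$ and $e''\in Y$ which are orthogonal to the $e_i$ and to all the queries. The operator $S'=S+\kappa'(\cdot,e')e''$ also satisfies (6.1), and it leads to the same output. Denote its error by $d'$.

At $u=\rho(e_0+xe_2)$, the squared error for $S$ is $\rho^2\psi(x)$, where

$$\psi(x)=(s^2/c+cx)^2+(sx-\zeta)^2=c^{-2}-1-s^2+\zeta^2+x^2+2sx(s-\zeta).$$

We maximize $\psi(x)$ and $\psi(x)+\kappa'^2(1-x^2)$ over $|x|\le1$ and find that

$$\begin{aligned}
\rho^{-2}d^2&=c^{-2}+(s-\zeta)^2&&\text{for }\zeta\le s,\\
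\rho^{-2}d'^2&=c^{-2}+\zeta^2+(s-\zeta)^2&&\text{for }0\le\zeta\le2s .
\end{aligned}$$

If $\zeta\le3s/4$, comparison with $\zeta=s$ shows that $d^2$ is at least $1+s^2c^2/16$ times its minimum. If $\zeta\ge3s/4$, comparison with $\zeta=s/2$ and the convexity of $d'^2$ show that $d'^2$ is at least

$$1+\frac{s^2/8}{c^{-2}+s^2/2}\ge1+\frac{s^2c^2}{9}$$

times its minimum. Since $s^2c^2\ge\epsilon/2$, one of the two operators satisfies (6.2).
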